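# Linear Incentive Coordination for Convex Optimal Control: A Short Proof of the Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chang, Jin, Luh, and Miao showed that an unconstrained optimal control problem with linear dynamics and smooth, strictly convex, coercive costs can be solved as a sequence of shorter problems with linear terminal incentives. They also showed that the problem of choosing the incentives, though not convex in general, has no local minimum that is not global. We derive both facts from one gradient identity. Scaling that identity improves any nonoptimal incentive by an arbitrarily small change. The proof needs only continuous first derivatives and treats controllable and uncontrollable systems together. It uses no fixed-endpoint problems, value functions, or sensitivity matrices. For twice continuously differentiable costs, the same construction shows that every stationary incentive is optimal.**

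## I. Introduction

A long control horizon can be cut into short blocks that are solved one after another. Since a block does not see the costs that follow it, a high level charges it a price, called an incentive, for its terminal state. Chang, Jin, Luh, and Miao [4, Theorem 1] proved that linear incentives lose nothing when the dynamics are linear, there are no other constraints, and the costs are smooth, strictly convex, and coercive.

Their proof has seven lemmas. Four concern global minima and pass through auxiliary problems with both endpoints fixed. The other three exclude further local minima and describe the optimal incentives. They differentiate the optimal values of the auxiliary problems twice, invert sensitivity matrices, and run a backward induction. For uncontrollable blocks the argument is then repeated in a basis of the reachable subspace. We know of no other proof that covers the local minima.

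For global minima there is a familiar shortcut, which is to use the optimal costates as incentives. The idea is present in [4], and Shin, Faulwasser, Zanon, and Zavala [8, Lemma 1] give a short proof under an existence and uniqueness assumption on primal-dual solutions. We use this idea too. It does not exclude other local minima, because the high-level cost need not be convex. The equivalence results in [3] and [10] concern different high-level problems, in which boundary states are decision variables. General criteria for excluding bad local minima ask for an open parametrization [5], or for policy classes with an exploratory initial distribution [1]. Here the initial state is fixed, and the map from incentives into the space of controls is not open.

Our contribution is to obtain the whole theorem from a single equation that says when an incentive produces a given control. The equation is an instance of the classical adjoint gradient formula. A related residual formula appears in [8, (9)], and lower-level stationarity is solved for the upper-level variable, under a nonsingularity assumption, in [6]. We scale the equation and obtain an explicit path of better incentives. The underlying path of controls is known: it is the global Newton path [9] for the gradient of the cost, and its points are proximal steps with a Bregman distance [2]. We have not seen it applied to incentives.

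Section II states the problem, and Section III contains the entire proof of the theorem. Section IV is a supplement on stationary points. Section V compares the proof with the original.

## II. Problem Statement

The original problem is

$$(P):\quad \min_{u}\; J(u)=g_N(x_N)+\sum_{i=0}^{N-1}g_i(x_i,u_i), \tag{2.1}$$

where $u=(u_0,\dots,u_{N-1})$, the state $x_0$ is given, and

$$x_{i+1}=A_ix_i+B_iu_i,\qquad x_i\in R^n,\quad u_i\in R^m. \tag{2.2}$$

Throughout, each $g_i$ is strictly convex, continuously differentiable, and coercive (it tends to infinity with the norm of its argument). These are the assumptions of [4], except that second derivatives are not required.

The states are affine functions of $u$, and each $g_i$ is bounded below. Hence $J$ is also strictly convex, continuously differentiable, and coercive. It has a unique minimizer $u^*$, which is the only zero of $\nabla J$.

Let $N=MT$, and call $u_{[j]}=(u_{(j-1)T},\dots,u_{jT-1})$ the $j$th block of $u$. An incentive is a vector $p=(p_1,\dots,p_{M-1})$ with $p_j\in R^n$. Given $x_{(j-1)T}$, the $j$th subproblem is

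$$(P-j):\quad \min_{u_{[j]}}\;J_j=\sum_{i=(j-1)T}^{jT-1}g_i(x_i,u_i)+\begin{cases}p_j^\top x_{jT},& j<M,\\ g_N(x_N),& j=M,\end{cases} \tag{2.3}$$

subject to (2.2).

We say that $p$ *induces* $u$ if, for every $j$, the block $u_{[j]}$ solves $(P-j)$ from the state reached by the earlier blocks. Each $J_j$ is strictly convex in $u_{[j]}$, so $p$ induces at most one control, and with it one state trajectory. The high-level problem is

$$(P-H):\quad \min_p\; J^H(p),\qquad J^H(p)=J(u)\ \text{ when } p \text{ induces } u. \tag{2.4}$$

Its domain consists of the incentives that induce a control, and local minima are taken relative to this domain. If the subproblems are always solvable, the domain is the whole space.

## III. Linear Incentive Coordination

Two pieces of notation are needed. For $j<M$, let $H_j$ be the Jacobian of $x_{jT}$ with respect to $u_{[j]}$. This is the reachability matrix of block $j$, and it is constant by (2.2). Define a linear map $G$ from incentives to the space of controls by

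$$Gp=(H_1^\top p_1,\dots,H_{M-1}^\top p_{M-1},\,0). \tag{3.1}$$

Let $F_j(z,u)$ be the sum of the costs $g_{jT},\dots,g_N$ when the system starts from $z$ at time $jT$ and the given controls $u_{jT},\dots,u_{N-1}$ are applied. No minimization is involved. Put

$$q_j(u)=\nabla_zF_j(x_{jT},u),\qquad q=(q_1,\dots,q_{M-1}), \tag{3.2}$$

where $x_{jT}$ is the state produced by $u$. Thus $q_j(u)$ is the costate of $u$ at time $jT$, and $q$ is continuous.

*Theorem 1:* Under the assumptions of Section II, the following hold.

a) The incentive $p^*=q(u^*)$ induces $u^*$ and is a global minimum of $(P-H)$.

b) Every global or local minimum of $(P-H)$ induces $u^*$. In particular, every local minimum is global.

c) The minima of $(P-H)$ are exactly the $p$ with $H_j^\top(p_j-p_j^*)=0$ for all $j<M$. They form an affine space of dimension $\sum_{j<M}(n-\operatorname{rank}H_j)$.

Parts a) and b) are Theorem 1 of [4], with "optimal" allowed to mean locally optimal. Part c) gives the accompanying statements in [4] on uniqueness and on the freedom in the incentives. All three follow from one lemma.

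*Lemma 1:* An incentive $p$ induces $u$ if and only if

$$\nabla J(u)=G\,\bigl(q(u)-p\bigr). \tag{3.3}$$

*Proof:* Vary block $j$ with the other blocks held fixed, and write $\nabla_j$ for the gradient in $u_{[j]}$. The costs before block $j$ do not change, so for $j<M$,

$$J-J_j=\text{constant}+F_j(x_{jT},u)-p_j^\top x_{jT}.$$

The right side depends on $u_{[j]}$ only through $x_{jT}$. The chain rule gives

$$\nabla_jJ-\nabla_jJ_j=H_j^\top\bigl(q_j(u)-p_j\bigr).$$

For $j=M$, the difference $J-J_M$ is constant, so $\nabla_MJ-\nabla_MJ_M=0$. Thus (3.3) says exactly that $\nabla_jJ_j=0$ for all $j$. By convexity, this means that each block solves its subproblem. ∎

*Proof of Theorem 1:* Since $\nabla J(u^*)=0$, Lemma 1 shows that $p$ induces $u^*$ exactly when $G(p^*-p)=0$. In particular, $p^*$ does. Every other control costs more than $u^*$, so these incentives are precisely the global minima of $(P-H)$. This proves the theorem as far as global minima are concerned.

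Now let $\bar p$ be a local minimum and let $\bar u$ be the control it induces. We must show that $\bar u=u^*$. Put

$$D(u)=J(u)-J(\bar u)-\nabla J(\bar u)^\top(u-\bar u).$$

By strict convexity, $D\ge0$, and $D$ vanishes only at $\bar u$. For $0<t<1$, the function $(1-t)J+tD$ is therefore coercive and has a minimizer $u^t$. Setting its gradient to zero, and comparing its values at $u^t$ and $\bar u$, we get

$$\nabla J(u^t)=t\,\nabla J(\bar u), \tag{3.4}$$

$$0\le t\,D(u^t)\le(1-t)\bigl[J(\bar u)-J(u^t)\bigr]. \tag{3.5}$$

Define

$$p^t=q(u^t)-t\,\bigl(q(\bar u)-\bar p\bigr). \tag{3.6}$$

By (3.3) for the pair $(\bar p,\bar u)$, we have $G(q(u^t)-p^t)=t\nabla J(\bar u)=\nabla J(u^t)$. So $p^t$ induces $u^t$, by Lemma 1.

Let $t\uparrow1$. By (3.5), $u^t$ stays in the compact set $\{J\le J(\bar u)\}$, and $D(u^t)\to0$. Every cluster point of $u^t$ is then a zero of $D$. Hence $u^t\to\bar u$, and $p^t\to\bar p$ by (3.6).

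Since $\bar p$ is a local minimum, $J(u^t)\ge J(\bar u)$ for $t$ close to $1$. Then (3.5) forces $u^t=\bar u$, and (3.4) gives $\nabla J(\bar u)=0$. Therefore $\bar u=u^*$. ∎

The proof never differentiates with respect to $p$, and it does not assume that every incentive induces a control. Both points matter even for smooth costs.

*Example 1:* Take $n=m=T=1$, $M=2$, $x_0=0$, and $x_{i+1}=u_i$, with

$$g_0=x_0^2+u_0^4,\qquad g_1=x_1^2+u_1^2,\qquad g_2=x_2^2.$$

The subproblems give $x_1=-(p/4)^{1/3}$ and $u_1=0$, so

$$J^H(p)=|p/4|^{4/3}+|p/4|^{2/3}. \tag{3.7}$$

This function is nonconvex and has a cusp at its minimum. The sensitivity $\partial x_1/\partial p$ used in [4, (3.24)] does not exist there. If $u_0^4$ is replaced by $\sqrt{1+u_0^2}$, then $(P-1)$ is solvable only for $|p|<1$. Both problems satisfy the assumptions of [4], and the proof above covers both.

## IV. Stationary Points of the High-Level Problem

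The argument in [4] treats local minima by way of stationary points, which are also of interest for gradient methods. This step is not needed for Theorem 1, but its conclusion can be read from the same path. No Hessian is assumed to be invertible.

*Theorem 2:* In addition to the assumptions of Section II, let the $g_i$ be twice continuously differentiable. If $J^H$ is differentiable at $\bar p$ and $\nabla J^H(\bar p)=0$, then $\bar p$ is a global minimum of $(P-H)$.

*Proof:* Suppose that $\bar p$ induces $\bar u\ne u^*$, so that $\nabla J(\bar u)\neq0$. Relations (3.4)–(3.6) and the limits $u^t\to\bar u$, $p^t\to\bar p$ were obtained without using local minimality, so they hold here. By (3.4), $u^t\neq\bar u$, and hence $p^t\ne\bar p$. Put

$$d_t=J^H(\bar p)-J^H(p^t)=J(\bar u)-J(u^t).$$

Let $g(w)$ be the sum in (2.1), regarded as a function of the independent variables $w=(x_0,u_0,\dots,x_N)$. Let $\bar w$ and $w^t$ be the trajectories of $\bar u$ and $u^t$, and put

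$$E(w)=g(w)-g(\bar w)-\nabla g(\bar w)^\top(w-\bar w),\qquad e^t=\nabla E(w^t)=\nabla g(w^t)-\nabla g(\bar w).$$

Then $E\ge0$ and $e^t\to0$. Also $E(w^t)=D(u^t)$, because the trajectory is affine in $u$.

We use a standard estimate for smooth convex functions (cf. [7, Theorem 2.1.5]). Let $L>0$ bound the norm of the Hessian of $g$ on the unit ball about $\bar w$. For $t$ near $1$, both $w^t$ and $w^t-e^t/L$ lie in this ball, and Taylor's theorem gives

$$0\le E(w^t-e^t/L)\le D(u^t)-\frac{|e^t|^2}{2L}.$$

Together with (3.5) and $t\ge 1/2$, this yields

$$|e^t|^2\le4L(1-t)\,d_t. \tag{4.1}$$

By the chain rule, $\nabla J(u)$ and $q(u)$ are fixed linear functions of the value of $\nabla g$ at the trajectory of $u$. Moreover, (3.4) and (3.6) give

$$(1-t)\nabla J(\bar u)=\nabla J(\bar u)-\nabla J(u^t),$$

$$p^t-\bar p=q(u^t)-q(\bar u)+(1-t)\bigl(q(\bar u)-\bar p\bigr).$$

Since $\nabla J(\bar u)\ne0$, there are positive constants $C_1,C_2$, independent of $t$, with

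$$0<1-t\le C_1|e^t|,\qquad |p^t-\bar p|\le C_2|e^t|. \tag{4.2}$$

From (4.1) and (4.2) we get $|e^t|\le4LC_1d_t$, and so

$$0<|p^t-\bar p|\le4LC_1C_2\,d_t$$

for $t$ near $1$. But $\nabla J^H(\bar p)=0$ implies $d_t=o(|p^t-\bar p|)$, a contradiction. ∎

## V. Discussion

The proof in [4] changes the incentive and follows the response of the control through all later blocks. That requires second derivatives, invertible sensitivities, and an induction. Here the control is moved first, and (3.6) supplies an incentive that produces it.

Controllability plays no role for a simple reason. By Lemma 1, a control can be induced exactly when its gradient lies in the range of $G$. This range is a linear subspace, so scaling the gradient stays within it, whatever the ranks of the $H_j$.

Like the theorem of [4], these results concern unconstrained subproblems solved in sequence. They make no claim about convergence of the parallel algorithm proposed there.
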